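# Convex Programs with a Polynomial Perturbation of Low Hessian Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Rademacher showed how to minimize a convex function plus a polynomial $p$ over a convex body $K$, up to an error of $\epsilon\operatorname{range}_K(p)$, when $p$ involves a constant number of variables. We show that it is enough for the Hessian of $p$ to have constant rank. If $p$ has degree $d$ and Hessian rank $k$, a randomized algorithm achieves the same error with $c_k(d^2/\sqrt\epsilon)^k$ convex programs, even though $p$ may depend on all the variables. We assume exact real arithmetic and exact solutions of these programs. The proof uses a structure theorem: the gradient of such a polynomial is determined by $k(k+1)/2$ adaptively chosen linear forms. In contrast, if the Hessian is only required to have at most one negative eigenvalue at every point, and the degree may grow polynomially, the problem is NP-hard for every fixed $\epsilon<1$.

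Keywords: nonconvex programming, approximation algorithms, Hessian rank, decision trees

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be a convex body, $f$ a convex function and $p$ a polynomial of degree $d$. The *Hessian rank* of $p$ is
$$k=\max_{z\in\mathbb R^n}\operatorname{rank}\nabla^2p(z).$$
We describe an algorithm that, for $0<\epsilon\le1$, finds with probability at least $3/4$ a point $x\in K$ with
$$f(x)+p(x)\le \min_K(f+p)+\epsilon\operatorname{range}_K(p),\tag{1}$$
where $\operatorname{range}_K(p)=\max_Kp-\min_Kp$. In the real-number model of Section 2, it solves at most
$$c_k\left(\frac{d^2}{\sqrt\epsilon}\right)^k,\qquad c_k=(2k)^{O(k^2)},$$
convex programs (Theorem 5). This number does not depend on $n$ or on the shape of $K$.

Kannan and Rademacher [9] obtain (1) with $(O(md^2/\sqrt\epsilon))^m$ convex programs when $p$ depends on $m$ variables, and they ask for larger classes of perturbations. We always have $k\le m$, and the gap can be as large as the dimension allows. The polynomial
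$$x_1x_n+x_2x_n^2+\dots+x_{n-1}x_n^{n-1},\tag{2}$$
which evaluates a variable polynomial at a variable point, has $m=n$ and $k=2$. Any polynomial in $r$ expressions of this kind has Hessian rank at most $3r$. For fixed $r$ and polynomially bounded degree, our count is polynomial where that of [9] is exponential. A variant of the algorithm uses $(O(md^2/\sqrt\epsilon))^k$ programs after the rounding step of [9] (Theorem 10), and so recovers their bound when $k=m$.

For quadratic programs, Vavasis [14] needs only a bound on the number of negative eigenvalues. This relaxation is not available for polynomials of unbounded degree: one negative eigenvalue already makes (1) NP-hard (Theorem 11).

The later approximation schemes with error relative to the range that we know of concern fixed dimension [7, 10], quadratics [3], or fixed degree with quasi-polynomial time [1].

The relation between $k$ and $m$ is a classical subject. Hesse asserted that a form with singular Hessian can be written in fewer variables, and Gordan and Noether [5] refuted this. Slot, Steurer and Wiedmer [13] proved a version of the assertion for convex polynomials and applied it to convex programming. Without convexity there are classifications for small rank; see de Bondt [2] and Piontkowski [11]. Theorem 7 gives a substitute for Hesse's assertion in every rank and degree: boundedly many linear forms determine $\nabla p$, provided each form is chosen after the values of the previous ones are known. Its proof adapts the standard argument that bounds decision tree depth by the square of certificate complexity (see [4]).

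## 2 Preliminaries

We write $H=\nabla^2p$ and $B=K-K$, and we assume $k\ge1$. A *flat* is a nonempty affine subspace. For a flat $A$, $\operatorname{dir}A$ is the parallel linear subspace, and $\int_A$ refers to Lebesgue measure on $A$. Orthogonal projection onto $V$ is denoted by $P_V$.

Our algorithms use exact real arithmetic, draw uniform and Gaussian random numbers, and evaluate $f$, $p$, $\nabla p$ and $H$. A *convex program* is the minimization of a linear function, or of $f(x)$ plus a linear function, over the triples $(x,x',x'')\in K^3$ that satisfy some linear equations. As in [9], a subroutine returns an optimal solution or reports infeasibility.

We use two classical inequalities.

**Theorem 1** (A. A. Markov)**.** *If $q$ is a univariate polynomial of degree at most $d$ and $I$ is a closed interval, then $\max_I|q'|\le(2d^2/|I|)\max_I|q|$.*

**Theorem 2.** *Let $C=-C$ be a convex body in $\mathbb R^s$ and $E$ a subspace of codimension $k$. Then*
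$$\operatorname{vol}_s(C)\le\operatorname{vol}_k(P_{E^\perp}C)\operatorname{vol}_{s-k}(C\cap E)\le\binom sk\operatorname{vol}_s(C).$$

The left inequality follows from Brunn's theorem, and the right one is due to Rogers and Shephard [12].

A symmetric matrix of rank $k$ has a nonzero principal minor of order $k$. So we may split the coordinates as $(y,u)\in\mathbb R^k\times\mathbb R^{n-k}$ in such a way that $\Delta=\det H_{yy}$ is not the zero polynomial. The set $\Omega=\{\Delta\ne0\}$ is open and has full measure. For $z\in\Omega$, the *leaf* through $z$ is the flat
$$L_z=z+\ker H(z),$$
which has codimension $k$. The next lemma belongs to the classical theory of developable hypersurfaces [5, 6, 11]. We include a proof because we also need the Jacobian that appears in it.

**Lemma 3.** *The leaves partition $\Omega$, and $\nabla p$ is constant on each leaf.*

*Proof.* Near a point $z\in\Omega$, the map $(y,u)\mapsto(\xi,u)$ with $\xi=\nabla_yp(y,u)$ has a smooth inverse $y=Y(\xi,u)$, defined on a product of balls. Put $\Lambda(\xi,u)=\xi^TY-p(Y,u)$. Then
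$$\Lambda_\xi=Y,\qquad \Lambda_u=-\nabla_up(Y,u),\qquad \Lambda_{uu}=H_{uy}H_{yy}^{-1}H_{yu}-H_{uu}=0.$$
The last equality holds because $H$ has rank $k$. Hence $\Lambda=\alpha(\xi)+\beta(\xi)^Tu$. It follows that $Y$ is affine in $u$ and that
$$\nabla p(Y(\xi,u),u)=(\xi,-\beta(\xi)).$$
Extend $Y$ affinely to all $u\in\mathbb R^{n-k}$. The last identity persists, since both sides are polynomials in $u$. Differentiating its first block in $\xi$ and taking determinants gives
$$\Delta(Y(\xi,u),u)\,\det Y_\xi(\xi,u)=1.\tag{3}$$
Both factors are polynomials in $u$, so neither depends on $u$.

Thus, for each $\xi$, the flat $\{(Y(\xi,u),u):u\in\mathbb R^{n-k}\}$ lies in $\Omega$, and $\nabla p$ is constant on it. At each of its points its direction is contained in $\ker H$, and equals $\ker H$ by dimension. So this flat is the leaf of each of its points. One of these flats contains $z$. $\square$

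**Corollary 4.** *Let $\varphi,\psi\ge0$ be Borel functions on $\mathbb R^n$ and let $c>0$. If $\int_L\varphi\ge c\int_L\psi$ for every leaf $L$, then $\int_{\mathbb R^n}\varphi\ge c\int_{\mathbb R^n}\psi$.*

*Proof.* Each leaf is a graph over the $u$ coordinates. For $(a,0)\in\Omega$, let $\Psi(a,u)$ be the point of $L_{(a,0)}$ whose last coordinates are $u$. Then $\Psi$ is a bijection onto $\Omega$. Locally in $a$, we have $\Psi(a,u)=(Y(\xi,u),u)$ with $\xi=\nabla_yp(a,0)$. The Jacobian is $\det Y_\xi(\xi,u)\,\Delta(a,0)$, which equals $1$ by (3) and the independence of $u$.

Hence $\int\varphi=\iint\varphi(\Psi(a,u))\,du\,da$, and likewise for $\psi$. The inner integral is the integral over $L_{(a,0)}$ times a positive factor that depends only on $a$. $\square$

## 3 Optimizing with a Perturbation of Low Hessian Rank

The algorithm of [9] linearizes $p$ on the cells of a grid in a fixed projection. Here no suitable projection need exist, because the leaves need not be parallel. Instead we draw a random leaf, thicken it, and linearize $p$ on the resulting convex set. The leaf is drawn by repeatedly slicing a body that contains $K$, in directions read off from the Hessian.

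The number $k$ is almost surely the rank of $H$ at a Gaussian point, so we take it as known. Fix $x_0\in K$ and set
$$Q=x_0+2B,\qquad s=\min\Big\{n,\frac{k(k+1)}2\Big\},\qquad \delta=\frac{\sqrt\epsilon}{10d^2},\qquad N=\big\lceil2\cdot8^s(s!)^4\delta^{-k}\big\rceil.$$
Let $\ell_z(x)=p(z)+\nabla p(z)^T(x-z)$.

**Algorithm 1**

1. Set $A=\mathbb R^n$. Perform $k$ rounds of the following.
   - (a) Let $w$ be the projection onto $A$ of a fresh standard Gaussian vector. Project the columns of $H(w)$ onto $\operatorname{dir}A$, and find an orthonormal basis of their span by Gram–Schmidt.
   - (b) For each vector $a$ of this basis in turn, draw $\theta$ uniformly from the interval $\{a^Tx:x\in Q\cap A\}$, and replace $A$ by $\{x\in A:a^Tx=\theta\}$.
2. Take any $z\in A$. Minimize $f+\ell_z$ over $K\cap(L_z+\delta B)$, and record the solution if this set is nonempty.
3. Carry out steps 1 and 2 independently $N$ times. Among $x_0$ and the recorded points, output one that minimizes $f+p$.

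Each interval in step 1 costs two convex programs. Step 2 is one convex program, with the equations $H(z)(x+\delta(x'-x'')-z)=0$. The remaining work is linear algebra.

**Theorem 5.** *Let $p$ have degree $d$ and Hessian rank $k$, and let $0<\epsilon\le1$. With probability at least $3/4$, the output of Algorithm 1 satisfies (1). Almost surely, the algorithm solves at most*
$$(2s+1)N\le(2k)^{O(k^2)}\left(\frac{d^2}{\sqrt\epsilon}\right)^k$$
*convex programs.*

*Proof.* Let $x^*$ minimize $f+p$ on $K$, and put $\rho=\operatorname{range}_K(p)$. By Proposition 9 below, step 1 almost surely makes at most $s$ cuts, and $x^*\in L_z+\delta B$ with probability at least $2/N$. So with probability at least $1-e^{-2}$, the point $x^*$ is feasible in some execution of step 2. By Lemma 6, the solution $x$ of that execution satisfies
$$f(x)+p(x)\le f(x)+\ell_z(x)+\frac{\epsilon\rho}2\le f(x^*)+\ell_z(x^*)+\frac{\epsilon\rho}2\le f(x^*)+p(x^*)+\epsilon\rho.\qquad\square$$

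The linearization error is controlled by iterating Markov's inequality, as in [9]. We work in a plane, which avoids rounding $K$.

**Lemma 6.** *If $z\in\Omega$ and $x\in K\cap(L_z+\delta B)$, then $|p(x)-\ell_z(x)|\le\frac\epsilon2\operatorname{range}_K(p)$.*

*Proof.* Choose $x',x''\in K$ with $w=x+\delta(x'-x'')\in L_z$. By Lemma 3, $\ell_w=\ell_z$. After subtracting a constant from $p$, we may assume $|p|\le\rho/2$ on $K$, where $\rho=\operatorname{range}_K(p)$. The polynomial
$$q(\alpha,\beta)=p\big(x+\alpha(x'-x)+\beta(x''-x)\big)$$
is bounded by $\rho/2$ on $[0,1/2]^2$. By Theorem 1, each of its partial derivatives of order $j$ is bounded there by $(4d^2)^j\rho/2$.

So $g(t)=q(t,-t)$ satisfies $|g^{(j)}(0)|\le(8d^2)^j\rho/2$ for all $j$. Summing the Taylor series gives $|g''(t)|\le32d^4\rho\,e^{8d^2t}$ for $t\ge0$. Therefore
$$|p(x)-\ell_w(x)|=|g(0)-g(\delta)+\delta g'(\delta)|\le16d^4\delta^2e^{0.8}\rho\le\epsilon\rho/2.\qquad\square$$

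To analyze step 1, we view it as a path in a decision tree. A *tree of depth $t$* on a flat $A_0$ proceeds as follows. For $i=1,\dots,t$, it chooses a unit vector $a_i\in\operatorname{dir}A_{i-1}$ as a Borel function of the previous answers $\theta_1,\dots,\theta_{i-1}$. It then receives an answer $\theta_i\in\mathbb R$ and sets
$$A_i=\{x\in A_{i-1}:a_i^Tx=\theta_i\}.$$
The final flats $A_t$ are the *fibers* of the tree. They are indexed by $\theta\in\mathbb R^t$ and partition $A_0$. We write $F(z)$ for the fiber containing $z$, and $\theta(z)$ for its index.

If $\nabla p$ is constant on the fibers of a tree of depth $t$ on $\mathbb R^n$, then clearly $k\le t$. The converse holds with a quadratic loss.

**Theorem 7.** *If $p$ has Hessian rank $k$, there is a tree of depth $s\le k(k+1)/2$ on $\mathbb R^n$ such that $\nabla p$ is constant on every fiber. Moreover, $F(z)\subseteq L_z$ for every $z\in\Omega$.*

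*Proof.* For $z\notin\Omega$, choose a flat $L_z\ni z$ of codimension $k$ on which $\nabla p$ is constant. One exists: approach $z$ from $\Omega$ and pass to a subsequence along which the directions of the leaves converge.

The tree works in at most $k$ rounds, and round $j$ uses a *pivot* $w_j$. After $j$ rounds, call a point of the current flat $A$ *admissible* if it lies in $\Omega$, or if its gradient differs from each of $\nabla p(w_1),\dots,\nabla p(w_j)$. If no point is admissible, then $\nabla p$ takes finitely many values on $A$. It is then constant on $A$, and we stop.

Otherwise, if $j<k$, choose an admissible pivot $w=w_{j+1}$, taking it in $\Omega$ whenever $A$ meets $\Omega$. Put $D=\operatorname{dir}A$ and $D'=D\cap\operatorname{dir}L_w$. Query an orthonormal basis of the orthogonal complement of $D'$ in $D$. Whatever the answers, the new flat $A'$ has direction $D'$.

For $z\in A$, let $c(z,A)$ be the codimension of $L_z\cap A$ in $A$. The round just described makes $c(w,A)$ queries. For $z\in A'$ we have two facts.

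- If $L_z=L_w$, then $A'\subseteq L_z$, so $c(z,A')=0$.
- If $L_z\cap L_w=\emptyset$, then $c(z,A')\le c(z,A)-1$.

To see the second, put $U=D\cap\operatorname{dir}L_z$. The flats $L_z\cap A$ and $L_w\cap A$ are disjoint, so $U+D'\ne D$. Hence
$$c(z,A')=\dim D'-\dim(U\cap D')=\dim(U+D')-\dim U<\dim D-\dim U=c(z,A).$$

Now let $z$ be admissible after $j$ rounds. If $z\in\Omega$, then all earlier flats met $\Omega$, so all earlier pivots lie in $\Omega$. By Lemma 3, each $L_{w_i}$ is then equal to $L_z$ or disjoint from it. If $z\notin\Omega$, then each $L_{w_i}$ is disjoint from $L_z$, because the gradients differ. In both cases the two facts give $c(z,A)\le k-j$.

Applied to the pivots, this bounds the number of queries by $k+(k-1)+\dots+1$. The number is also at most $n$, since each query lowers the dimension. Applied with $j=k$, it shows that $A\subseteq L_z$ for every admissible $z\in A$. Thus, when the rounds end, $\nabla p$ is constant on $A$, and $A$ lies in a single leaf if it meets $\Omega$.

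Finally, add arbitrary queries to reach depth exactly $s$. All the conditions on our choices are semialgebraic, so the choices can be made by semialgebraic, hence Borel, rules. $\square$

Enumerating a grid of answers in this tree would give the exponent $s$. To obtain the exponent $k$, we use the fact that every leaf contains an $(s-k)$-parameter family of fibers. This calls for a way of counting fibers at the scale of $B$.

Consider any tree of depth $t$ on a flat $A$, and put $B_A=B\cap\operatorname{dir}A$. For $z\in A$, with $W=\operatorname{dir}F(z)$, define
$$\chi(z)=(2\pi)^{-(\dim W)/2}e^{-\|P_Wz\|^2/2},\qquad \omega(z)=\operatorname{vol}_t(P_{W^\perp}B_A).$$
The function $\chi$ integrates to $1$ on each fiber. Repeated use of Fubini's theorem gives $\int_AG(\theta(z))\chi(z)\,dz=\int_{\mathbb R^t}G$ for every Borel $G\ge0$. Since $\omega$ is constant on fibers, for a Borel union of fibers $S$ we may define
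$$\mu(S)=\int_S\frac{\chi(z)}{\omega(z)}\,dz=\int_{\theta(S)}\frac{d\theta}{\omega}.\tag{4}$$

Let $h_i=\max\{a_i^Tb:b\in B\cap\operatorname{dir}A_{i-1}\}$, and let $b_i$ be the maximizer of least norm. Both depend only on $\theta_1,\dots,\theta_{i-1}$. Since $B$ is convex and symmetric, we have the following property.

$(*)$ On the intersection of any translate of $rB$ with any translate of $A_{i-1}$, the form $a_i^Tx$ ranges over an interval of length at most $2rh_i$.

In the orthonormal coordinates given by $a_1,\dots,a_t$, property $(*)$ bounds the volume of $P_{W^\perp}B_A$ by $\prod_i2h_i$. This projection also contains the points $\pm P_{W^\perp}b_i$, and the matrix $(a_j^Tb_i)$ is triangular with diagonal entries $h_i$. Hence
$$\frac1{t!}\prod_{i=1}^t2h_i\le\omega\le\prod_{i=1}^t2h_i.\tag{5}$$

**Lemma 8.** *For a tree of depth $t$ on $A$, a point $x\in A$ and $r>0$, let $S$ be the union of the fibers that meet $x+rB_A$. Then*
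$$r^t/t!\le\mu(S)\le t!\,r^t.$$

*Proof.* Let $I=\int_{\theta(S)}\prod_i(2h_i)^{-1}d\theta$. By (5), $I\le\mu(S)\le t!\,I$. Integrating in the order $\theta_t,\dots,\theta_1$ and using $(*)$ gives $I\le r^t$.

For the lower bound, put $y_0=x$ and define
$$\tau_i=(\theta_i-a_i^Ty_{i-1})/h_i,\qquad y_i=y_{i-1}+\tau_ib_i.$$
Then $y_i\in A_i$. If $\sum_i|\tau_i|\le r$, then $y_t\in x+rB_A$, so $\theta\in\theta(S)$. Substituting $d\theta_i=h_i\,d\tau_i$ one variable at a time gives
$$I\ge2^{-t}\operatorname{vol}\{\tau:\|\tau\|_1\le r\}=r^t/t!.\qquad\square$$

**Proposition 9.** *Almost surely, step 1 makes at most $s$ cuts and ends with a flat contained in a single leaf. For every $x\in K$ and $0<\delta<1/2$, this leaf meets $x+\delta B$ with probability at least $\delta^k/(8^s(s!)^4)$.*

*Proof.* **Reduction to a fixed tree.** Let $g=(g_1,\dots,g_k)$ be the Gaussian vectors of step 1. Let $T_g$ be a tree built as in Theorem 7, with the following choices. In round $j$, if the projection of $g_j$ onto the current flat lies in $\Omega$, use it as the pivot and use the basis of step 1(a). Otherwise follow a fixed valid rule.

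Run $T_g$ to depth $s$, drawing the answers as in step 1(b). Almost surely every flat visited meets the interior of $Q$, and for fixed $g$ the vector $\theta$ has a density. By (4), the indices of the fibers that miss $\Omega$ form a null set. So almost surely every flat visited meets $\Omega$. On such a flat $\Delta$ is a nonzero polynomial, and $g_j$ is independent of the flat reached before round $j$. Hence the projection of $g_j$ lies in $\Omega$ almost surely.

Thus step 1 agrees almost surely with the $k$ rounds of $T_g$. By the proof of Theorem 7, these rounds make at most $s$ cuts and end inside one leaf. The padding queries do not change that leaf. It remains to prove the probability bound for each fixed tree $T_g$, to which $\chi$, $\omega$ and $\mu$ now refer.

Let $S_0$ be the union of the fibers that meet $x+\delta B$. Let $S_1$ be the union of the fibers that meet the interior of $Q$ and lie in a leaf that meets $x+\delta B$. By $(*)$ and (5), the density of $\theta$ on $\theta(S_1)$ is at least
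$$\prod_{i=1}^s\frac1{4h_i}\ge\frac1{2^ss!\,\omega}.$$
The probability we want is therefore at least
$$\mu(S_1)/(2^ss!).\tag{6}$$

**Comparison on one leaf.** Put $\psi=\mathbf 1_{S_0}\chi/\omega$ and $\varphi=\mathbf 1_{S_1}\chi/\omega$. We claim that every leaf $L$ satisfies
$$\int_L\varphi\ge\frac1{(s!)^2(4\delta)^{s-k}}\int_L\psi.\tag{7}$$
By Theorem 7, $L$ is a union of fibers. If $L$ misses $x+\delta B$, then $\psi=0$ on $L$. So assume that there is a point $x_L\in L\cap(x+\delta B)$.

The fibers inside $L$ are the fibers of a tree on $L$. To obtain it, intersect all the flats of $T_g$ with $L$. Skip each query that is constant on the current intersection. Replace each remaining query by its normalized projection onto the direction of that intersection, which carries the same information. The fibers have codimension $s-k$ in $L$, so this tree has depth $s-k$. Its function $\chi$ is the restriction of the original one. Write $\omega_L$ and $\mu_L$ for its other two quantities.

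Let $V=\operatorname{dir}L$ and $v=\operatorname{vol}_k(P_{V^\perp}B)$. For a fiber in $L$ with direction $W$, put $C=P_{W^\perp}B$ and $E=V\cap W^\perp$. Since $W\subseteq V$, we have
$$C\cap E=P_{W^\perp}B_L,\qquad P_{V^\perp}C=P_{V^\perp}B.$$
Theorem 2, applied in $W^\perp$, gives
$$\omega\le v\,\omega_L\le\binom sk\omega.$$
The number $v$ is the same for all fibers in $L$.

Every fiber in $S_0\cap L$ meets $x_L+2\delta B_L$. By Lemma 8,
$$\int_L\psi\le\binom sk\frac{\mu_L(S_0\cap L)}v\le\frac{s!\,(2\delta)^{s-k}}v.$$
On the other hand, $x_L+\frac12B_L$ is contained in $x_0+(\frac32+\delta)B$, which lies in the interior of $Q$. So every fiber that meets $x_L+\frac12B_L$ lies in $S_1$. By Lemma 8 again,
$$\int_L\varphi\ge\frac{\mu_L(S_1\cap L)}v\ge\frac{2^{k-s}}{s!\,v}.$$
This proves (7).

**Summing over the leaves.** Corollary 4, together with Lemma 8 for $T_g$ itself, now gives
$$\mu(S_1)\ge\frac{\mu(S_0)}{(s!)^2(4\delta)^{s-k}}\ge\frac{\delta^s}{(s!)^3(4\delta)^{s-k}}\ge\frac{\delta^k}{4^s(s!)^3}.$$
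Substituting in (6) completes the proof. $\square$

When the number of variables in $p$ is moderate, a single Gaussian point can replace step 1. Suppose that $p$ depends on $m$ variables, and let $K'$ be the projection of $K$ onto them. Call $K'$ *rounded* if it contains the ball of radius $1/2$ and is contained in the ball of radius $3m$, both centered at the origin. The first step of [9], based on [8], achieves this by an affine change of these variables.

**Theorem 10.** *Suppose that $p$ depends on $m$ variables and has degree $d$ and Hessian rank $k$, that $K'$ is rounded, and that $0<\epsilon\le1$. Then (1) can be achieved with probability at least $3/4$ by solving $\lceil4(140\,md^2/\sqrt\epsilon)^k\rceil$ convex programs.*

*Proof.* Regard $p$ as a polynomial on $\mathbb R^m$. Its leaves in $\mathbb R^n$ are the cylinders over its leaves in $\mathbb R^m$. Let $y^*$ be the projection of a minimizer $x^*$, and let $G$ be the union of the leaves in $\mathbb R^m$ that pass within Euclidean distance $\delta$ of $y^*$. Since $K'-K'$ contains the unit ball, $x^*$ is feasible in step 2 whenever $z$ projects into $G$.

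Let $\gamma_{y,\sigma}$ be the Gaussian density with mean $y$ and covariance $\sigma^2I$. Its integral over a leaf $L$ is
$$(2\pi\sigma^2)^{-k/2}e^{-\operatorname{dist}(y,L)^2/2\sigma^2}.$$
Take $\tau=\delta/(2\sqrt k)$ and $\sigma=4m/\sqrt k$. For a leaf outside $G$,
$$\int_L\gamma_{y^*,2\tau}\ge2^{-k}e^{3k/2}\int_L\gamma_{y^*,\tau}\ge2\int_L\gamma_{y^*,\tau}.$$
By Corollary 4, $\int_G\gamma_{y^*,\tau}\ge1/2$. A leaf inside $G$ passes within $4m$ of the origin, so
$$\int_L\gamma_{0,\sigma}\ge\Big(\frac\tau\sigma\Big)^ke^{-k/2}\int_L\gamma_{y^*,\tau}\ge\Big(\frac\delta{14m}\Big)^k\int_L\gamma_{y^*,\tau}.$$
By Corollary 4 again, a point drawn from $\gamma_{0,\sigma}$ lies in $G$ with probability at least $\frac12(\delta/14m)^k$. Run step 2 on the leaves of $\lceil4(14m/\delta)^k\rceil$ independent such points, and conclude as in Theorem 5. $\square$

## 4 Perturbations with One Negative Eigenvalue

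For a quadratic $p$, the positive part of the Hessian can be moved into $f$, so only the negative eigenvalues matter. For higher degree, the negative direction may vary with the point, and bounding the number of negative eigenvalues is no longer enough.

**Theorem 11.** *Fix $0<\epsilon<1$. Finding a point that satisfies (1) is NP-hard for $f=0$ and $K=[-1,1]^n$, when $p$ is given by an arithmetic circuit of polynomially bounded degree and $\nabla^2p$ has at most one negative eigenvalue at every point of $\mathbb R^n$.*

*Proof.* We reduce from positive 1-in-3 SAT. Given $M$ triples $\{i,j,l\}$ of distinct indices, this problem asks for $x\in\{-1,1\}^n$ with $x_i+x_j+x_l=-1$ for every triple. Put
$$E(x)=\sum_i(x_i^2-1)^2+\sum_{\{i,j,l\}}(x_i+x_j+x_l+1)^2,\qquad r(x)=\frac{n+\|x\|^2}{4n},$$
and let $R=16n^2(4M+1)$. On all of $\mathbb R^n$ we have
$$E\le Rr^2,\qquad \nabla^2E\succeq\operatorname{diag}(12x_i^2-4)\succeq-4I.$$

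Suppose that $E(x)<1/16$. Then every $x_i^2>3/4$, so $\nabla^2E(x)\succeq0$. Also, each $x_i$ is within $1/4$ of its sign, and each $|x_i+x_j+x_l+1|<1/4$. At the sign vector of $x$ these expressions are integers of absolute value less than $1$. So the sign vector is a solution.

Let $t=R^2$ and $\lambda=(2t+1)(1-\frac1{16R})^{2t}$, and define
$$p=1-(1-E/R)^{2t+1}+\lambda\|x\|^2+4n\,r^{4t+1}.$$
This polynomial has degree $8t+4$ and a circuit of polynomial size. Put $\kappa=\frac{2t+1}R(1-E/R)^{2t}\ge0$. Then $\nabla^2p$ is the sum of a multiple of $\nabla E\,\nabla E^T$, a nonnegative multiple of $\nabla r\,\nabla r^T$, and the matrix
$$\kappa\nabla^2E+\big(2\lambda+2(4t+1)r^{4t}\big)I.$$
This last matrix is positive semidefinite everywhere:

- If $E<1/16$, then $\nabla^2E\succeq0$.
- If $1/16\le E\le R$, then $4\kappa\le4\lambda/R\le2\lambda$.
- If $E>R$, then $|1-E/R|\le r^2$, so $4\kappa\le2(4t+1)r^{4t}$.

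Hence $\nabla^2p$ has at most one negative eigenvalue.

Let $\eta=n\lambda+4n\,2^{-4t-1}$. Since $n\le R$ and $\lambda\le(2R^2+1)e^{-R/8}$, we have $\eta<(1-\epsilon)/3$ for all but finitely many instances. On $K$ we have $r\le1/2$, so $0\le p\le1+\eta$. Moreover, $p\ge1-\eta$ at every point of $K$ with $E\ge1/16$.

If the instance has a solution, then $\min_Kp\le\eta$. Any point satisfying (1) then has $p\le\eta+\epsilon(1+\eta)<1-\eta$. So it has $E<1/16$, and its sign vector is a solution. $\square$

## 5 Discussion

Theorem 5 cannot be obtained from [9] by changing coordinates or by moving a convex part of $p$ into $f$. Let $p$ be the polynomial (2), and suppose that $p(x)-q(Mx)$ is convex on some ball, for a polynomial $q$ and a matrix $M$. Take $v\in\ker M$ with $v_n=0$. The second derivative of this convex function along $v$ is zero, so its Hessian annihilates $v$. This gives $\sum_jjv_jx_n^{j-1}=0$ on an interval, and so $v=0$. Thus $M$ has rank at least $n-1$.

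In general, every leaf meets the subspace $u=0$, so the gradients of $p$ lie in the span of the coefficients of $\nabla p(y,0)$. It follows that $p$ depends on at most $\binom{k+d-1}k$ linear forms. Applying [9] to those forms puts this binomial coefficient in the exponent, where Theorem 5 has $k$.

Three questions remain. The factor $(2k)^{O(k^2)}$ comes from the depth of the tree in Theorem 7, and we do not know whether depth $O(k)$ always suffices. We do not know whether the bound of Theorem 5 can be achieved by an efficient deterministic algorithm. Finally, the reduction in Theorem 11 uses growing degree, so it does not settle the case of fixed degree with boundedly many negative eigenvalues.
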